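# Height and fine structure of the peaks in the density of states on a random lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Laplacian of an Erdős–Rényi graph of fixed mean connectivity $q>1$, in the limit of infinitely many sites. The tail of its density of states is a sequence of peaks, the $k$-th being produced by the sites of connectivity $k$. We ask how finely such a peak must be resolved before it stops changing, and how high it then is. As $k\to\infty$, we prove a sharp transition in total variation at the resolution $\exp(-(\frac12+o(1))\log^2k/\log\log k)$. All but a vanishing fraction of the peak is absolutely continuous. When its weight is normalized to one, its density at a typical eigenvalue is $\exp((\frac18+o(1))\log^2k/\log\log k)$. We also find the logarithm of the typical height, to leading order, at every resolution finer than all powers of $1/k$.

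---

A particle hopping on a sparse random graph is one of the simplest models of relaxation in a medium whose disorder is purely geometrical [1]. Its relaxation rates are the eigenvalues of the graph Laplacian, and the fastest belong to the rare sites with many neighbours. Since the number of neighbours is an integer, the density of states does not decay smoothly. Biroli and Monasson (BM) [2] observed regularly spaced peaks in its tail and explained them by a single defect approximation, and Dean [3] recovered them by another scheme. Fortin [4] derived them from replica saddle points concentrated on one site. His formula diverges at each peak, and he left open whether the true peaks are Dirac masses or power law singularities.

Numerical solutions of the cavity equations involve a small Lorentzian broadening [5]. Reducing it should reveal the influence of more and more distant neighbours of the defect, in the spirit of the iterative scheme of [2, 6]. Is there a resolution at which new structure stops appearing, and how high is the peak at that point?

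The closest rigorous results concern the adjacency matrix. Its limiting spectral measure has a continuous part when $q>1$ [7], and an absolutely continuous part when $q$ is large [8]. Recently Bordiga, Cipolloni and Salvi [9] showed that the latter has an almost everywhere positive density for every $q>1$. Their theorem gives neither the size of this density nor the share of a peak that it carries. The extreme eigenvalues have also been approximated in terms of the first two shells around a site of large connectivity [10, 11]. The transition found below lies beyond every fixed order of such an expansion.

The model has $N$ sites, and each pair is joined independently with probability $q/N$. The master equation is $\dot c=-\mathbf Mc$, where $\mathbf M=L/q$ and $(Lf)_v=\sum_{u\sim v}(f_v-f_u)$. We use the eigenvalues $x=q\lambda$ of $L$, so that the period $1/q$ of [4] becomes one. As $N\to\infty$ their distribution converges weakly to $\nu=\mathbb E\mu_o$, where $\mu_o$ is the spectral measure of the Laplacian at the root $o$ of a Galton–Watson tree with Poisson($q$) offspring [12]. This limit is always taken first.

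The $k$-th peak $\nu_k$ is $\nu$ conditioned on $I_k=[k+\frac12,k+\frac32]$. We broaden it with the Lorentzian $\ell_\eta(x)=\eta/(\pi(x^2+\eta^2))$, writing $\nu_{k,\eta}=\nu_k*\ell_\eta$ and $\nu_{k,0}=\nu_k$. Let $\rho_{k,\eta}$ be the density of $\nu_{k,\eta}$, taken to be infinite on a null set carrying its singular part. Finally put $p_k=e^{-q}q^k/k!$ and

$$
D=\frac{\log k}{\log\log k},\qquad
h(a)=\begin{cases}\dfrac a2\Big(1-\dfrac aD\Big),&a\le D/2,\\[2mm] D/8,&a\ge D/2.\end{cases}\tag{1}
$$

**Theorem.** *Fix $q>1$ and let $k\to\infty$. Let $\eta=k^{-a}$, where $a=a(k)\in(0,\infty]$.*

*(i) We have $\nu(I_k)\sim p_k$. If $X$ has law $\nu_k$, then $k^{3/2}(X-k-1-q/k)$ converges in law to a centred Gaussian of variance $q$.*

*(ii) The total variation distance between $\nu_k$ and $\nu_{k,\eta}$ tends to $1$ if $\limsup a/D<\frac12$, and to $0$ if $\liminf a/D>\frac12$.*

*(iii) If $a\to\infty$ and $X$ has law $\nu_{k,\eta}$, then $\log\rho_{k,\eta}(X)/(h(a)\log k)\to1$ in probability. In particular, without broadening,*

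$$
\rho_{k,0}(X)=\exp\Big(\big(\tfrac18+o(1)\big)\frac{\log^2k}{\log\log k}\Big)\quad\text{in probability.}
$$

For $1\ll a\ll D$ the height is $\eta^{-1/2+o(1)}$, as for a measure of dimension $\frac12$. The effective dimension $1-h'(a)=\frac12+a/D$ then increases, and the transition occurs when it reaches one. The reason is that the eigenvalue of a defect is essentially a series in $1/k$ with integer coefficients. The $l$-th coefficient fluctuates over about $k^{1/2+l/D}$ values, which leaves gaps as long as this number is below $k$. The main work is to exclude further arithmetic constraints on the coefficients, and further structure at smaller scales.

In what follows $C,c>0$ depend only on $q$ and may change from line to line. We fix $0<\epsilon<1/100$ and take $k$ large. Error terms are uniform in all other parameters. For $l\le D$ we have $D^l=k^{l/D+o(1)}$, while $C^l$ and $(\log D)^l$ are $k^{o(1)}$.

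For a rooted tree $T$, add one to the diagonal entry of its Laplacian at the root. Let $\omega_T$ be the resulting spectral measure at the root, and $g_T(z)=\int d\omega_T(x)/(z-x)$. We write $g_v$ for this function on the tree of descendants of $v$. The cavity equations [12] are

$$
\frac1{g_v}=z-1-\sum_w(1+g_w),\qquad G(z):=\int\frac{d\mu_o(x)}{z-x}=\frac1{z-\sum_w(1+g_w)},\tag{2}
$$

with sums over the children of $v$ and of $o$ respectively.

The moments $m_l$ of $\omega_T$ are integers. They satisfy $m_l\le(2\Delta+2)^l\le 2^l\,l!\,e^{\Delta+1}$, where $\Delta$ is the largest number of children up to generation $l$. A union bound gives $\mathbb Ee^\Delta\le C^l$ for $l\ge1$. Hence

$$
\mathbb Em_l\le(Cl)^l,\qquad \mathbb E\,\omega_T((k/2,\infty))\le e^{-ck},\tag{3}
$$

the second bound following from the first with $l$ a small multiple of $k$.

We begin with the contribution of a single defect, $\bar\nu_k=\mathbb E[\mu_o\mid d_o=k]$, where $d_v$ denotes the degree of $v$.

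**Lemma 1.** *For each integer $2\le j\le D/2$ there is a set $A_j\subset[k+\frac34,k+\frac54]$ of at most $k^{j-h(j)+o(1)j}$ points whose $k^{-j}$-neighbourhood has $\bar\nu_k$-mass $1-o(1)$.*

*Proof.* Let $\omega_1,\dots,\omega_k$ be the measures of the $k$ independent branches, and $S_l$ the sum of their $l$-th moments. We use (3), the bound $m_l^2\le m_{2l}$, and the inequalities of Chebyshev and Cauchy–Schwarz. With probability $1-o(1)$,

$$
|S_l-\mathbb ES_l|\le D\sqrt k\,(CD)^l\quad(1\le l\le j+1),\qquad \sum_i\int_{x>k/2}x^{j+1}d\omega_i\le k^{-j}.
$$

On this event $S_l\le2k(CD)^l$. The number of possible integer vectors $(S_1,\dots,S_j)$ is at most $\prod_{l\le j}k^{1/2+l/D+o(1)}$, which is the stated cardinality.

On $|z-k-1|\le1$, the function $f(z)=z-k-\sum_{l=0}^jS_lz^{-l-1}$ equals $z-k-1+O(D/k)$. It therefore has a real zero $\Lambda=k+1+O(D/k)$, near which $f'=1+o(1)$. Let $A_j$ be the set of these zeros. At $z=\Lambda+ik^{-j}$, equation (2) gives

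$$
\Big|\frac1{G(z)}-f(z)\Big|=\Big|\sum_i\int\frac{x^{j+1}\,d\omega_i}{z^{j+1}(z-x)}\Big|\le k^{-j-1}\Big(\frac{2S_{j+1}}k+1\Big)=o(k^{-j}).
$$

Thus $-k^{-j}\operatorname{Im}G(z)=\int(1+k^{2j}(x-\Lambda)^2)^{-1}d\mu_o\to1$. This forces $\mu_o$ to put mass $1-o(1)$ within $k^{-j}$ of $\Lambda$. ∎

The other configurations contribute a vanishing fraction of the peak.

**Lemma 2.** *We have $\nu(I_k)\sim p_k$, and $\nu_k-\bar\nu_k\to0$ in total variation.*

*Proof.* Since $\nu\ge p_k\bar\nu_k$ and $\bar\nu_k(I_k)\to1$, it suffices to prove $\nu(I_k)\le(1+o(1))p_k$. We use a weighted form of Merris's bound [13]. On a finite graph with weights $y_v>0$, the inequality $2|f_uf_v|\le f_v^2y_u/y_v+f_u^2y_v/y_u$ gives $L\le\operatorname{diag}(V)$, where $V_v=d_v+\sum_{u\sim v}y_u/y_v$.

Call $v$ light if $d_v\le k/4$, heavy if $d_v>0.95k$, and medium otherwise. Give light, medium and heavy sites the weights $1$, $100$ and $0.8k$. The min-max principle and local convergence give $\nu(I_k)\le\mathbb P(V_o>k+\frac13)$.

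Except with probability $C\,\mathbb P(\mathrm{Poisson}(6q)\ge1.01k-10)=o(p_k)$, the root together with any five or fewer neighbours has total degree below $1.01k$. Assume this, and assume $d_o\le k-1$. The root then has at most four medium neighbours.

- A heavy root has only light neighbours, so $V_o<k+\frac14$.
- A medium root has no heavy neighbour, so $V_o\le1.01d_o+4<k$.
- A light root with no heavy neighbour has $V_o\le k/2+400$.
- A light root with a heavy neighbour has $d_o\le0.06k$ and all its other neighbours light, so $V_o\le0.92k$.

Hence $\nu(I_k)\le\mathbb P(d_o\ge k)+o(p_k)\sim p_k$. ∎

For $j=2$, the equation $f(\Lambda)=0$ gives $\Lambda=k+1+(S_1-k)/k^2+O(D^2/k^2)$. Since $S_1-k$ is Poisson($qk$), part (i) follows.

We now bound the height from above. Let $z=x+i\eta$, with $x\in I_k$ and $0<\eta\le1$. By (2), the density of $\bar\nu_k*\ell_\eta$ at $x$ is

$$
\bar\rho(z)=\frac1\pi\operatorname{Re}\int_0^\infty e^{it(z-k)}\phi_z(t)^k\,dt,\qquad\phi_z(t)=\mathbb Ee^{-itg_T(z)}.\tag{4}
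$$

Write $\|y\|$ for the distance from $y\in\mathbb C$ to $\mathbb Z$. If a random variable $Y$ with $\operatorname{Im}Y\le0$ takes each of the values $y,y'$ with probability at least $p$, then

$$
|\mathbb Ee^{-2\pi iY}|\le1-cp\min(1,\|y-y'\|^2).\tag{5}
$$

This follows from $|1+v|\le2-|1-v|^2/4$, valid for $|v|\le1$.

We apply (5) to two families of *test trees*. Put $J=\lfloor0.6D\rfloor$. A *broom* is a path of $i\le J$ edges starting at the root, whose last vertex carries $b\in\{0,1,2\}$ leaves. A *spider* is a root with $d\le D/\log D$ children, of which $b$ carry one leaf each and the others are leaves.

Let $T^n$ be the tree obtained by adding a path of $n$ vertices above the root of $T$. For a test tree and $n\le2J$, it has Galton–Watson probability at least $e^{-CD}=k^{-o(1)}$. Define $\beta_0=0$, $\beta_{n+1}=1/(z-2-\beta_n)$ and $\gamma_n=(\beta_1\cdots\beta_n)^2$. The Schur complement formula gives

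$$
g_{T^n}=\beta_n+\gamma_nG_T,\qquad G_T=\frac{g_T}{1-\beta_ng_T}=\int\frac{d\mu_T(x)}{z-x}.\tag{6}
$$

Here $\mu_T$ is the spectral measure, at the root of $T$, of the matrix that defines $g_{T^n}$. We suppress its dependence on $n$. It has integer moments and is supported in $[0,D]$.

**Lemma 3.** *Let $n\ge0$, and let $z,\tau\in\mathbb C$ satisfy $|z|\ge k$ and $|\tau|\le k^J$. Suppose that*

$$
\|\tau(G_T(z)-G_{T'}(z))\|\le\kappa:=k^{-1/2+\epsilon}\quad\text{for all test trees }T,T'.\tag{7}
$$

*Then $\|2^J\tau z^{-l-1}\|\le\delta_l:=k^{-1/2+2\epsilon-l/D}$ for $1\le l\le J$.*

*Proof.* We first use the brooms. For the moment let $z$ vary, writing $z-2=\zeta+1/\zeta$ with $\zeta$ in a small fixed disc around zero. There $|\beta_n|\le2|\zeta|$. Adding a vertex above the root acts by $g\mapsto1/(z-2-g)$, which multiplies $r=(g-\zeta)/(1-\zeta g)$ by $\zeta^2$. For a root carrying $0$, $1$ or $2$ leaves, $r$ equals $-\zeta^2$, $-\zeta^4$ or $\zeta^2+2\zeta^3+O(\zeta^4)$. For every broom,

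$$
G_T=\frac{r+\zeta}{1-\beta_n\zeta+(\zeta-\beta_n)r}=\frac{\zeta}{1-\beta_n\zeta}+r\,(1+O(\zeta^2)).
$$

Let $\mu_{i,b}$ be the measures of the brooms, and set $\sigma_{2i+1}=\mu_{i,1}-\mu_{i,0}$ and $\sigma_{2i+2}=\mu_{i,2}-2\mu_{i,1}+\mu_{i,0}$. Uniformly in $j$ and $n$,

$$
\int\frac{d\sigma_j(x)}{z-x}=e_j\,\zeta^{j+1}(1+O(\zeta)),\qquad e_j\in\{1,2\}.
$$

Now $1/(z-x)=\sum_{l\ge0}U_l(x)\zeta^{l+1}$, where $U_0=1$, $U_1=x-2$ and $U_{l+1}=(x-2)U_l-U_{l-1}$. These polynomials are monic, with integer coefficients bounded by $4^l$. The integer matrix $(\int U_l\,d\sigma_j)_{1\le j,l\le J}$ is therefore triangular with diagonal $e_j$. By Cauchy's estimates its entries with $l>j$ are bounded by $C^{l-j}$. Its inverse thus has entries in $2^{-J}\mathbb Z$, bounded by $C^J$.

Return to the given $z$ and put $F(x)=\sum_{l=1}^J\tau z^{-l-1}x^l$. The integral $\int F\,d(\mu_T-\mu_{T'})$ differs from $\tau(G_T-G_{T'})$ by $O(D^{J+1}k^{-2})=o(\kappa)$. It therefore lies within $2\kappa$ of an integer. Inverting the triangular matrix, we find that the coordinates of $2^JF$ on $U_1,\dots,U_J$ lie within $C^J\kappa$ of integers. The same then holds for its coefficients.

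Subtract the nearest integer from each coefficient of $2^JF$, and call the result $Q=\sum_{l=1}^JQ_lx^l$. Take for $T'$ a single vertex, whose measure is supported in $[0,4]$. Since all moments are integers, every test tree satisfies

$$
|Q_l|\le C^J\kappa,\qquad \max_{[0,4]}|Q|\le C^J\kappa,\qquad\Big\|\int Q\,d\mu_T\Big\|\le C^J\kappa.\tag{8}
$$

The spiders improve the first bound. With $g_0=1/(x-1)$ and $g_1=1/(x-2-g_0)$, a spider has

$$
1/G_T(x)=x-1-d-(d-b)g_0-bg_1-\beta_n,
$$

which increases on $(4,\infty)$. For large $d$, the part of $\mu_T$ outside $[0,4]$ is therefore a single atom, of mass $1-O(1/d)$, at a point $x_{d,b}=d+2+O(1/d)$. Since $g_1-g_0\sim x^{-2}$, we have $x_{d,b+1}-x_{d,b}\ge d^{-2}/2$.

We claim that, for any even integer $R\in[D^{2/3},D/\log D]$,

$$
\max_{[0,2R]}|Q|\le\tfrac12\quad\Longrightarrow\quad|Q_l|\le\kappa\,k^{o(1)}R^{-l}\quad(1\le l\le J).\tag{9}
$$

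Indeed, for $R/2<d\le R$ the integer nearest to $\int Q\,d\mu_T$ is then zero, so (8) gives $|Q(x_{d,b})|\le C^J\kappa$. Interpolate $Q$ at these points, using $0\le b<s=\lceil4J/R\rceil$. There are $sR/2$ nodes, a number between $2J$ and $3J$.

On the circle $|x|=R$, each Lagrange polynomial has numerator at most $(3R)^{sR/2}$ in modulus. Its denominator has modulus at least

$$
(2R^2)^{-s}\prod_{d'\ne d}\big(|d-d'|/2\big)^s\ge(2R^2)^{-s}(cR)^{s(R/2-1)}.
$$

The ratio is at most $C^JR^{3s}=k^{o(1)}$, because $s=O(D^{1/3})$. Cauchy's estimates prove (9).

Apply (9) first with $R\sim D^{2/3}$. Its hypothesis holds because (8) bounds the maximum by $\kappa k^{0.4+o(1)}$. The improved coefficients bound $|Q|$ on $[0,D]$ by $\kappa k^{0.2+o(1)}$. We can therefore apply (9) again with $R\sim D/\log D$, which gives $|Q_l|\le\delta_l$. ∎

We now count the frequencies that contribute to (4), as in Erdős's argument for Bernoulli convolutions [14]. Put $\theta_l=2^J|\tau||z|^{-l-1}$, so that the conclusion of Lemma 3 implies $\|\theta_l\|\le\delta_l$. Let $\eta=k^{-a}$ with $a\le J-2$, and take $j=\lceil a\rceil+1$, $n=0$ and $\tau=t/2\pi$.

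The range $t>k^j$ contributes $o(1)$, owing to the factor $e^{-\eta t}$. So do the $t\le k^j$ for which (7) fails, since (5) gives $|\phi_z(t)|^k\le e^{-k^\epsilon}$ there.

For the remaining $t$, let $n_l$ be the integer nearest to $\theta_l$. Then $n_j=0$ and $|n_{l-1}-|z|n_l|\le\frac12+|z|\delta_l$. Given $n_l$, there are thus at most $5k^{2\epsilon+(1/2-l/D)_+}$ choices for $n_{l-1}$. Finally $n_1$ confines $t$ to an interval of length $O(k^2)$. As $\sum_{l=1}^j(\frac12-l/D)_+\le h(a)+1$, we obtain

$$
\bar\rho(x+ik^{-a})\le k^{h(a)+3\epsilon a+4}\qquad(x\in I_k,\ 0<a\le J-2).\tag{10}
$$

This proves the first half of (ii). By Lemmas 1 and 2 with $j=\lfloor D/2\rfloor$, a subset of $I_k$ of length at most $k^{-D/8+o(D)}$ carries almost all of $\nu_k$. If $\limsup a/D<\frac12$ and $\epsilon$ is small enough, (10) and Lemma 2 show that its $\nu_{k,\eta}$-mass tends to zero.

To show that nothing new appears at finer resolutions, we must control all higher frequencies. Put

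$$
t_0=k^{(1/2+4\epsilon)D},\qquad t_1=e^{\log^4k}.
$$

The starting point is that

$$
\text{condition (7) fails whenever }\ t_0/2\pi\le|\tau|\le k^J.\tag{11}
$$

Indeed $\theta_1>\frac12\ge\theta_J$ in this range. The first $l$ with $\theta_l\le\frac12$ satisfies $l\ge(\frac12+3\epsilon)D$. Hence $\|\theta_l\|>1/(2|z|)>\delta_l$, which is incompatible with the conclusion of Lemma 3.

Larger $t$ probe deeper parts of the tree, where other defects may resonate with the root. Split $g_T=g^<+g^>$ according to the parts of $\omega_T$ in $[0,k/2]$ and in $(k/2,\infty)$, so that $|g^<|\le2/k$. The function

$$
H(z)=\mathbb E\operatorname{Re}\,(ig^>(z))^{1/2}
$$

is nonnegative and harmonic in the upper half-plane. It is within a factor $\sqrt2$ of $\mathbb E|g^>|^{1/2}$, and (3) gives $H(x+i)\le e^{-ck}$ for all real $x$.

Call $z=x+i\eta$, with $x\in I_k$ and $0<\eta\le1$, *regular* if $H\le e^{-\sqrt k}$ on the segment from $z$ to $x+i$. At a regular point $\mathbb E|g_T|^{1/2}\le1$ and $\mathbb P(|g_T|>1)\le Ce^{-\sqrt k}$. A union bound shows that, except with probability $e^{-k^{1/4}}$,

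$$
\text{each }v\text{ up to generation }\log^4k\text{ has at most }k^{1/3}\text{ children and }|g_v|\le1.\tag{12}
$$

We use (12) as follows. Take a subtree containing $o$, of depth less than $\log^4k$, whose vertices have at most $2k^{1/3}$ children in the full tree. Regard $g_o$ as a function of the values $g_w$ at the children just outside it. On the unit polydisc, induction in (2) gives $g_u=z^{-1}(1+O(k^{-2/3}))$ throughout the subtree. So $g_o$ is holomorphic and bounded by one there, and

$$
\frac{\partial g_o}{\partial g_w}=\prod_{u\text{ strict ancestor of }w}g_u^2=z^{-2n}(1+o(1))\quad\text{for }w\text{ in generation }n.\tag{13}
$$

When we resample part of the tree below, (12) is required only of the part kept fixed. That requirement is determined by the conditioning.

The vertices with infinitely many descendants form the *skeleton*. Given survival, it is a Galton–Watson tree whose offspring law is a Poisson law conditioned to be positive. Given the skeleton, the numbers of copies of each finite tree $T$ attached to its vertices are independent Poisson variables of mean $q\,\mathbb P(T)$.

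Let $Z_n$ be the size of generation $n$ of the skeleton. Convexity gives $\mathbb E[1/Z_n]\le(\mathbb E[1/Z_1])^n$, and $\mathbb E[1/Z_1]<1$. Hence, given survival,

$$
\mathbb P(Z_n\le e^{cn})\le e^{-cn}.\tag{14}
$$

We write $\psi_z(t)=\mathbb E[e^{-itg_o(z)}\mid\text{survival}]$.

**Lemma 4.** *At a regular point, $|\phi_z(t)|\le1-k^{-1+\epsilon}$ for $t_0\le t\le t_1$.*

*Proof.* If $t\le k^{4J}$, choose $n\le2J$ such that $\tau=t\gamma_n/2\pi$ lies in the range (11). This is possible because $\gamma_n=z^{-2n}(1+o(1))$. The result follows from (5) and (6).

If $t>k^{4J}$, choose $n$ with $k^{J-4}\le t|z|^{-2n-2J}\le k^{J-1}$. Then $1\le n\le\log^3k$. Condition on survival and on the skeleton, and pick a skeleton vertex $v$ in generation $n-1$. Condition also on all the finite trees not attached to $v$. With probability at least $\frac12$, the fixed part satisfies (12).

For each test tree $T$, with conditional probability at least $e^{-CD}$ the only finite tree attached to $v$ is $T^J$. Its root $w$ then has $g_w=\beta_J+\gamma_JG_T$. Expanding around $g_w=\beta_J$, by (13) and Cauchy's estimates, gives

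$$
\frac{tg_o}{2\pi}=\text{const}+\tau G_T+O(k^{-J}),\qquad\tau=\frac{t}{2\pi}z^{-2n-2J}(1+o(1)).
$$

Neither the constant nor $\tau$ depends on $T$. By (11), two of these values differ by at least $\kappa/2$ modulo one. Thus (5) gives $1-|\psi_z(t)|\ge k^{-1+2\epsilon-o(1)}$. Finally $1-|\phi_z|\ge c(1-|\psi_z|)$. ∎

Fourier decay of the cavity law conditioned on survival is also the tool of [9], where it comes from a theorem on random matrix products. We need bounds that are explicit in $k$ and uniform in $\eta$, and we obtain them from the branching.

**Lemma 5.** *Let $\alpha=1/\log^2k$. At a regular point, $|\psi_z(t)|\le t^{-\alpha}$ for all $t\ge t_1$.*

*Proof.* Suppose first that $t\le t_1^3$. Choose $n$ with $k^{-4}\le t|z|^{-2n}\le k^{-1}$, so that $n$ is of order $\log^3k$. Put $n'=\lfloor n/4\rfloor$. By (14), except with probability $e^{-cn}$ the skeleton has $k^9$ distinct vertices $u_i$ in generation $n'$. Below each one pick a skeleton vertex $v_i$ in generation $n-1$, and let $\xi_i$ be the number of leaves attached to $v_i$.

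Condition on everything else, on the set of $i$ with $\xi_i\ge2$, and on the values of those $\xi_i$. Except with probability $Ce^{-k^{1/4}}$, the fixed part satisfies (12) and at least $ck^9$ of the $\xi_i$ remain free. They are independent Bernoulli variables, with a parameter in $(0,1)$ depending only on $q$.

By (2) and (13), adding a leaf at $v_i$ changes $g_{u_i}$ by $z^{-2(n-n')}(1+o(1))$. Since $g_o$ is bounded on the unit polydisc of the variables $g_{u_i}$, its first order Taylor remainder is at most $C$ times the square of the largest increment. Therefore

$$
tg_o=y_0+\sum_iy_i\xi_i+O(k^{-n}),\qquad k^{-4}/2\le|y_i|\le2/k\quad(i\ge1).
$$

Replace $\xi_i$ by $\xi_i-1$ where necessary, adjusting $y_0$, so that $\operatorname{Im}(y_i\xi_i)\le0$ always. Then $\operatorname{Im}y_0\le o(1)$, because $\operatorname{Im}g_o<0$. Applying (5) to each factor bounds the conditional mean of $e^{-itg_o}$ by $2e^{-ck}+O(k^{-n})$. Altogether $|\psi_z(t)|\le e^{-c\log^3k}\le t^{-\alpha}$.

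Next let $t\ge t_1^3$, and assume provisionally that

$$
|\psi_z(s)|\le2s^{-\alpha}\quad\text{for all }s\ge t_1.\tag{15}
$$

Put $m=\lceil6/\alpha\rceil$, $R=t^{1/20}$ and $n=\lfloor\log R/(10\log k)\rfloor$. Then $|\psi_z(s)|^m\le s^{-5}$ for $s\ge t_1$.

A skeleton vertex has exactly $m$ skeleton children with probability at least $e^{-2m\log m}$, and $m\log m=o(n)$. By (14), such a vertex exists in generation $n$ except with probability $2e^{-cn}$. Take the first one, and condition on everything except its $m$ infinite branches. The sum $Y$ of their cavity functions satisfies $\mathbb Ee^{-isY}=\psi_z(s)^m$ for $s\ge0$.

By (2), $g_o=\Phi(Y)$, where $\Phi$ is a composition of $n+1$ maps $y\mapsto1/(z_u-y)$ with $\operatorname{Im}z_u>0$. It is a Möbius map of determinant one, so $\Phi'(y)=(b_1y+b_2)^{-2}$. If $v$ is the chosen vertex, then

$$
|b_1|,|b_2|\le\prod_u(1+|z_u|)\le\Pi_v:=\prod_u\Big(2k+\sum_w(1+|g_w|)\Big).
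$$

Here $u$ runs over the path from $o$ to $v$, and $w$ over the children of $u$ off this path. Summing over all $v$ of generation $n$ in the unconditioned tree, the Mecke formula for Poisson processes gives

$$
\mathbb E\sum_v\Pi_v^{1/2}\le q^n\big(\sqrt{2k}+2q\big)^{n+1}\le R^{1/10}.
$$

So $|b_1|,|b_2|\le R$ except with probability $CR^{-2/5}$.

The function $f=e^{-it\Phi}$ is holomorphic and bounded by one in the closed lower half-plane. We replace $Y$ by a real Cauchy variable, a device used on trees in [15]. By Poisson's formula $\mathbb Ef(Y)=\int f\varrho$, where $\varrho(y)=\mathbb E\,\ell_{|\operatorname{Im}Y|}(y-\operatorname{Re}Y)$. This density has Fourier transform $\psi_z(s)^m$ for $s\ge0$, and $\int|y|^{1/2}\varrho\le Cm$. The region $|y|>R$ thus contributes at most $CmR^{-1/2}$.

Write $\varrho=\varrho_1+\varrho_2$, where $\varrho_1$ contains the frequencies $|s|\le t^{1/3}$. Then $|\varrho_2|\le t^{-4/3}$, $|\varrho_1|\le t^{1/3}$ and $|\varrho_1'|\le t^{2/3}$. Since $f=(i/t)(b_1y+b_2)^2f'$, one integration by parts gives

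$$
\Big|\int_{-R}^Rf\varrho\Big|\le CR^5t^{-1/3}+2Rt^{-4/3}\le Ct^{-1/12}.
$$

Adding the exceptional probabilities, we find $|\psi_z(t)|\le t^{-c/\log k}\le t^{-\alpha}$.

It remains to remove (15). For $\eta'\in[\eta,1]$, let $K(\eta')=\sup_{t\ge t_1}t^\alpha|\psi_{x+i\eta'}(t)|$. By (2) and $|g_w|\le1/\eta'$,

$$
|\operatorname{Im}g_o|\ge\eta'|g_o|^2\ge\eta'(2k+2d_o/\eta')^{-2}.
$$

This implies $|\psi_{x+i\eta'}(t)|\le Ck^2/(\eta'^3t)$, so $K$ is continuous and $K(1)\le1$. All the points $x+i\eta'$ are regular, and we have shown at such points that $K\le2$ implies $K\le1$. Hence $K(\eta)\le1$. ∎

We can now pass to the real axis. Let $\nu_k^*$ be the part of $\bar\nu_k$ coming from trees in which at least $m=\lceil6/\alpha\rceil$ branches of the root are infinite. It misses a mass at most $e^{-ck}$. Its broadened density $\rho^*(z)$ is given by (4), with $\phi_z^k$ replaced by a quantity that equals $\phi_z^k+O(e^{-ck})$ and is bounded by $|\psi_z|^m$.

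At a regular point, Lemmas 4 and 5 show that the range $t\ge t_0$ contributes $o(1)$. For $t\le t_0$, dropping $g^>$ changes $\phi_z$ by at most $\mathbb E\min(2,t|g^>|)\le Ct^{1/2}e^{-\sqrt k}$. Thus, uniformly over regular points,

$$
\rho^*(z)=\operatorname{Re}W(z)+o(1),\qquad W(z)=\frac1\pi\int_0^{t_0}e^{it(z-k)}\big(\mathbb Ee^{-itg^<(z)}\big)^k\,dt.\tag{16}
$$

The function $W$ is holomorphic across the real axis. It is bounded by $Ct_0$ on $\{\operatorname{Re}z\ge k,\ \operatorname{Im}z\ge-1/t_0\}$, since $\operatorname{Im}g^<\le4/(k^2t_0)$ there.

Let $B$ be the set of $x\in I_k$ for which some $x+i\eta$ is not regular. For $x\in B$, let $x+i\eta_x$ be the lowest regular point above $x$. At that point $H=e^{-\sqrt k}$ and (16) holds, so

$$
\nu_k^*([x-5\eta_x,x+5\eta_x])\le Ct_0\eta_x.
$$

By Vitali's lemma, some disjoint family of the intervals $[x-\eta_x,x+\eta_x]$ has fivefold dilates covering $B$. We bound its total length by the weak type inequality for the nontangential maximal function [16]. This states that the points $y\in[k-1,k+3]$ for which $H(x+i\eta)\ge\delta$ for some $|x-y|\le\eta\le1$ form a set of length at most $CH(k+i)/\delta$. The total length is therefore at most $Ce^{\sqrt k-ck}$. Consequently both $\nu_k^*(B)$ and $t_0|B|$ tend to zero.

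The singular part of a positive measure is carried by the points where its Poisson integral tends to infinity, and the density of the rest is almost everywhere the limit of that integral. By (16), $\nu_k^*$ is thus absolutely continuous on $I_k\setminus B$, with density $\operatorname{Re}W+o(1)$. Together with Lemma 2, this gives

$$
\nu_k-\varphi(x)\,dx\to0\ \text{ in total variation},\qquad\varphi=\mathbf 1_{I_k}\operatorname{Re}W.\tag{17}
$$

Let $r=\lceil1/\epsilon\rceil$. Fix a smooth function $\chi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,r-1$. Put $\chi_s(x)=\chi(x/s)/s$, where $s=k^{-(1/2+5\epsilon)D}$. Cauchy's estimates and Taylor's formula give

$$
\|\varphi-\varphi*\chi_s\|_{L^1}\le C_\epsilon\big(t_0(st_0)^r+st_0\big)\to0,
$$

where the second term accounts for the endpoints of $I_k$.

If $a\ge(\frac12+6\epsilon)D$, then $\eta/s\to0$, and so $\|\chi_s-\chi_s*\ell_\eta\|_{L^1}\to0$. As $\|\varphi\|_{L^1}\to1$, it follows that $\|\varphi-\varphi*\ell_\eta\|_{L^1}\to0$. Since $\epsilon$ is arbitrary, (17) yields the second half of (ii).

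For (iii), put $a'=\min(a,D/2)$, so that $h(a)=h(a')\ge a'/4$. Apply Lemmas 1 and 2 with $j=\lfloor a'\rfloor-1$. Since $\eta k^j\le1/k$, the $2k^{-j}$-neighbourhood of $A_j$ has $\nu_{k,\eta}$-mass $1-o(1)$. Its length is at most $k^{-(1-o(1))h(a)}$. Hence $\rho_{k,\eta}(X)\ge k^{(1-\epsilon)h(a)}$ with probability tending to one.

Conversely, put $a''=\min(a,(\frac12+6\epsilon)D)$, which is at most $8h(a)$ and at most $J-2$. By (ii) and Lemma 2, $\nu_{k,\eta}$ is within $o(1)$ in total variation of the restriction of $\bar\nu_k*\ell_{k^{-a''}}$ to $I_k$. By (10), the latter has density at most $k^{(1+24\epsilon)h(a)+4}$. The set where $\rho_{k,\eta}$ exceeds twice this bound has $\nu_{k,\eta}$-mass at most twice that distance. Letting $\epsilon\to0$ completes the proof of the theorem. ∎

We return to the alternative raised in [4]. There is a Dirac mass at every integer $x\ge2$, since an isolated star with $x$ vertices has the eigenvalue $x$. By (ii), however, all the atoms together carry a vanishing fraction of a distant peak. A power law singularity at the integer cannot account for the peak either: by (i), its weight lies around $k+1+q/k$, about $\sqrt{qk}$ Gaussian widths to the right of $k+1$. The single defect picture of BM gives the correct weight, while the height is set by about $D/2$ orders of the expansion around the defect.

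The theorem describes typical eigenvalues and does not bound the density at exceptional points. The assumption $q>1$ is needed, because for $q\le1$ the trees are finite and $\nu$ is purely atomic. Also $D$ grows slowly, being close to $3$ at $k=40$, so the constants $\frac12$ and $\frac18$ should not be read as numerical predictions for the simulations at $q=20$ in [2, 4]. A natural next problem is the level statistics inside a peak of a finite graph. The count in Lemma 1 suggests that locally homogeneous Poisson statistics set in only when the peak contains about $k^{3D/8}$ eigenvalues, but we have not proved this.
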